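# The number of leaves in beta and Dirichlet diffusion trees: a universal limit law without a strong law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number $K_N$ of features in a beta diffusion tree grows with the number $N$ of objects. The ratio $K_N/\mathbb E K_N$ converges in distribution to a law that does not depend on the parameters. However, no deterministic normalization makes $K_N$ converge in probability to a positive finite limit. Instead, the ratio follows an asymptotically stationary process in $\log\log N$ and obeys a law of the triple logarithm. The same holds for the number of clusters in a Dirichlet diffusion tree with constant divergence rate. In both models, the tree of the first $N$ objects, with its node times, predicts $K_{N'}$ if $\log N'\ll(\log N)^2$ and fails to do so if $\log N'\gg(\log N)^2$.

These results come from fixed-time limit theorems for binary homogeneous fragmentations whose blocks may overlap. We assume that the rate of splitting off a fraction at least $1/N$ is regularly varying, either in $\log N$ with positive index or in $N$ with index in $(0,1)$. The strong law always fails in the first case. In the second, an integral test decides it, under a non-degeneracy condition that is automatic for partitions.

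## 1 Introduction

A non-parametric prior lets the number $K_N$ of latent components grow with the number $N$ of objects, and the law of this growth is one of its most basic properties. For the Indian buffet process, $K_N/\log N$ converges almost surely to a constant (Griffiths and Ghahramani, 2011). For the Pitman–Yor process, $K_N$ divided by a power of $N$ converges almost surely to a random limit (Pitman, 2006). In both cases, a long initial sample settles the growth forever.

The *beta diffusion tree* of Heaukulani, Knowles and Ghahramani (2014), hereafter HKG, arranges the features as the leaves of a random tree. HKG showed that $K_N$ is finite and expressed its mean through an $N\times N$ matrix exponential. They left its variance and finer behavior to future work. We find that it behaves like neither example above: it has a limit law but no strong law.

### 1.1 Diffusion trees and their growth laws

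Let $\lambda_r,\lambda_s$ be the replicate and stop rates of the beta diffusion tree, and let $\theta_r,\theta_s$ be the concentration parameters. Put $a=\lambda_r\theta_r$ and $b=a(\psi(1)-\psi(\theta_r))$, where $\psi$ is the digamma function. We prove that

$$
\mathbb E K_N\sim\frac{e^{b}\exp\big(2\sqrt{a\log N}\big)}{2\sqrt\pi\,(a\log N)^{1/4}},\qquad \frac{K_N}{\mathbb E K_N}\xrightarrow{d}W. \tag{1}
$$

The variable $W$ has mean one, and its $k$-th cumulant is its $k$-th moment divided by $k^2$. In particular, its variance is $1/3$. Along a single realization the ratio never settles. Almost surely,

$$
\liminf_{N\to\infty}\frac{K_N}{\mathbb E K_N}=0,\qquad \limsup_{N\to\infty}\frac{K_N}{\mathbb E K_N\,\log\log\log N}=\frac1{\zeta_1}, \tag{2}
$$

where $\zeta_1\approx2.55$ is given by an explicit integral. The same statements hold, with $a=\alpha$ and $b=0$, for the Dirichlet diffusion tree (Neal, 2003) with constant divergence rate $\alpha$.

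The explanation is a scale invariance. The size of $K_N$ is decided by splits that occur at times of order $(\log N)^{-1/2}$ and create branches whose log-frequencies are of order $-(\log N)^{1/2}$. As $N$ grows, this window slides toward the root, and fresh splits keep taking over. The window leaves the observed part of the tree when the sample size reaches about $\exp((\log N)^2)$, which limits how far ahead one can predict.

We work throughout with general binary trees having regularly varying splitting rates. This shows that the two classical models belong to a critical class. When small splits instead follow a pure power law with index in $(0,1)$, the ratio $K_N/\mathbb E K_N$ tends to one almost surely.

### 1.2 Related work

For partitions, the trees considered here are homogeneous fragmentations (Bertoin, 2006). In general they are branching Lévy processes (Bertoin and Mallein, 2019). The closest earlier results count the fragments larger than $\varepsilon$ at a fixed time. Under regular variation assumptions, Bertoin (2004) obtained almost sure asymptotics when the index of self-similarity is positive, and Haas (2004) treated negative indices. Our theorems cover this count for index zero, where we know of no earlier result of this kind.

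The Dirichlet diffusion tree with $\alpha=1$ is the continuous-time critical beta-splitting tree (Aldous, 1996; Aldous and Janson, 2023). Recent work on its height and clade counts concerns times of order $\log N$ (Chorbadzhiyska, Minchev and Savov, 2026; Ma, 2026). So does the occupancy theory of Bertoin (2008) for multiplicative cascades. Buraczewski, Dovgay and Iksanov (2020) study intermediate levels of discrete stick-breaking trees, where fluctuations are Gaussian and of smaller order than the mean. The shape of the mean in (1) is familiar from the count of increasing subsequences of a random permutation (Lifschitz and Pittel, 1981).

We borrow several tools. Fourier inversion of complex additive martingales is due to Biggins (1992); see Bertoin and Rouault (2005) for fragmentations. There the parameter stays in a compact set while time grows. Here time is fixed and the parameter tends to a singularity. Band-limited smoothing follows Stone (1965). The passage between frequencies and samples follows Karlin (1967) and Gnedin, Hansen and Pitman (2007). The limit $W$ is a fixed point of a smoothing transform in the sense of Durrett and Liggett (1983). For Karamata's theorems, Potter's bounds and the monotone density theorem, see Bingham, Goldie and Teugels (1987).

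### 1.3 Outline of the article

Section 2 constructs the trees and removes the sampling noise. Section 3 treats the logarithmic case and proves (1) and (2). Section 4 treats power laws, and Section 5 applies the results to prediction. Section 6 lists open directions. Two technical lemmas are proved in the appendices.

## 2 Diffusion trees with infinitely many objects

The spatial diffusion does not affect the number of leaves, so we omit it. Let $\nu$ be a measure on pairs $s=(s_1,s_2)$ with $0\le s_2\le s_1\le1$ and $s_1>0$, such that $\int(1-s_1+s_2)\,\nu(ds)<\infty$. We first generate a *frequency tree* $\mathcal T$ and then send objects down it.

- **Paths.** At time zero there is one *root path*, with frequency one. Every path carries an independent Poisson process of *splits* with intensity $dt\,\nu(ds)$. At a split, a path of frequency $p$ continues with frequency $ps_1$. If $s_2>0$, a *divergent path* of frequency $ps_2$ also starts.
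- **Objects.** Each split $s$ comes with a distribution on subsets of $\{1,2\}$, measurable in $s$, under which $i$ is included with probability $s_i$. Every object starts as one particle on the root path. Given $\mathcal T$, each particle meeting a split independently draws a subset and sends a copy of itself down each selected path.

Write $p_k(t)>0$ for the frequency of path $k$ at time $t$, and $p_*(t)$ for that of the root path. Put $p_k=p_k(1)$. Given $\mathcal T$, the objects are independent, and each reaches leaf $k$ with probability $p_k$.

Let $K_N$ be the number of leaves reached by at least one of the first $\lfloor N\rfloor$ objects, and let $L_N=\#\{k:p_k\ge1/N\}$. We allow $N$ to be real. The number $R$ of leaves reached by one object is dominated by a Yule process of rate $\int s_2\,d\nu$ at time one, so it has an exponential tail.

The **beta diffusion tree** has splits $(1,p)$ at rate $\lambda_r\theta_r\,p^{-1}(1-p)^{\theta_r-1}dp$ and splits $(1-p,0)$ at rate $\lambda_s\theta_s\,p^{-1}(1-p)^{\theta_s-1}dp$. Indeed, a given set of $j\ge1$ out of $m$ particles on a branch then replicates at rate $\lambda_r\theta_rB(j,\theta_r+m-j)$ and stops at rate $\lambda_s\theta_sB(j,\theta_s+m-j)$. These are the rates in the density computed by HKG (proof of their Theorem 1).

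The **Dirichlet diffusion tree** has splits $(1-p,p)$, for $p\le1/2$, at rate $\alpha\,p^{-1}(1-p)^{-1}dp$. Each particle chooses exactly one path. A particle then leaves $m$ predecessors at rate $\alpha/m$.

Let $\mu$ be the image of $\nu$ on $\{s_2>0\}$ under $-\log s_2$. Thus $\mu[0,\log N]$ is the rate of splitting off a fraction at least $1/N$. We consider two hypotheses.

- $(\mathrm L_\rho)$: The function $x\mapsto\mu[0,x]$ is regularly varying at infinity with index $\rho\in(0,\infty)$.
- $(\mathrm P_\beta)$: The function $N\mapsto\mu[0,\log N]$ is regularly varying at infinity with index $\beta\in(0,1)$.

Both examples satisfy $(\mathrm L_1)$. Below, $C$ denotes a constant that may change from line to line.

### 2.1 Additive martingales

For $\operatorname{Re}z>0$, wherever the integrals converge, define

$$
\hat\mu(z)=\int s_2^z\,d\nu,\qquad \Phi(z)=\int(1-s_1^z)\,d\nu,\qquad \kappa(z)=\hat\mu(z)-\Phi(z),\qquad S_t(z)=\sum_kp_k(t)^z .
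$$

The *generation* of a path is the number of divergences separating it from the root path. We have $\mathbb E p_*(t)^z=e^{-t\Phi(z)}$. Generation $j$ contributes $e^{-t\Phi(z)}(t\hat\mu(z))^j/j!$ to $\mathbb E S_t(z)$, so $\mathbb E S_t(z)=e^{t\kappa(z)}$.

It follows that $M_t(z)=e^{-t\kappa(z)}S_t(z)$ is a martingale. Its jumps are absolutely summable, and its predictable quadratic variation is

$$
\langle M(z)\rangle_t=v(z)\int_0^te^{-2r\operatorname{Re}\kappa(z)}S_r(2\operatorname{Re}z)\,dr,\qquad v(z)=\int|s_1^z+s_2^z-1|^2\,d\nu. \tag{3}
$$

### 2.2 The sampling noise is negligible

Put $Q_N=\sum_k(1-e^{-Np_k})$, which depends only on $\mathcal T$.

**Lemma 1.** *We have $\mathbb E K_N=\mathbb E Q_N+O(1)$. If $\mathbb E Q_N/(\log N)^2\to\infty$, then $K_N-Q_N=o(Q_N+\mathbb E Q_N)$ almost surely. If also $Q_N/\mathbb E Q_N$ is bounded in $L^p$ for some $p\ge1$, then $\|K_N-Q_N\|_p=o(\mathbb E Q_N)$.*

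*Proof.* Since $|e^{-Ny}-(1-y)^{\lfloor N\rfloor}|\le y$ for $y\in[0,1]$, we have $|\mathbb E[K_N\mid\mathcal T]-Q_N|\le S_1(1)$. The variable $S_1(1)=\mathbb E[R\mid\mathcal T]$ has all moments. This proves the first claim and lets us restrict to integer $N$.

Let $r=A\log N$. Define $K'$ like $K_N$, but ignoring objects that reach more than $r$ leaves. The exponential tail of $R$ gives $\|K_N-K'\|_p\le N^{-2}$ for large $A$. By Borel–Cantelli, $K_N-K'$ and its conditional mean tend to zero almost surely.

Deleting one object lowers $K'$ by at most $r$, and these $N$ decrements sum to at most $K'$. Thus $K'/r$ is a *self-bounding* function of conditionally independent objects. Boucheron, Lugosi and Massart (2000) show that a self-bounding variable $Y$ satisfies $\mathbb P(|Y-\mathbb EY|\ge y)\le2\exp(-y^2/(2\mathbb EY+2y/3))$. With $m'=\mathbb E[K'\mid\mathcal T]$, this gives

$$
\mathbb P(|K'-m'|\ge y\mid\mathcal T)\le2\exp\Big(-\frac{y^2}{r(2m'+y)}\Big).
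$$

For $y=\varepsilon(m'+\mathbb E Q_N)$, the bound is summable in $N$. Integrating it gives $\|K'-m'\|_p\le C\|\sqrt{rm'}+r\|_p$. The remaining claims follow. ∎

## 3 The logarithmic case

In this section we assume $(\mathrm L_\rho)$, and we put $\mu_*(dy)=y^{\rho-1}dy/\Gamma(\rho)$.

### 3.1 A branching process in the quadrant

Start with one individual at the origin of $[0,\infty)^2$. Displace the children of each individual by the points of an independent Poisson process with intensity $dt\,\mu_*(dy)$. Summing over the positions $(T,Y)$ in generation $j$, define

$$
W_j(u)=\sum\exp\big(-e^{\rho u}T-e^{-u}Y\big),\qquad u\in\mathbb R .
$$

**Lemma 2.** *The $L^2$ limit $W(u)=\lim_jW_j(u)$ is a stationary process with mean one and*

$$
\operatorname{Cov}(W(0),W(h))=\frac1{(1+e^{\rho h})(1+e^{-h})^\rho-1}.
$$

*The $k$-th cumulant of $W=W(0)$ equals $k^{-1-\rho}\,\mathbb E W^k$. The radius of convergence $\zeta_\rho$ of $F(w)=\mathbb E e^{wW}$ lies in $[1,4^{1+\rho}]$, and*

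$$
\log\zeta_1=\lim_{\varepsilon\downarrow0}\Big\{\log\varepsilon+\int_\varepsilon^\infty\frac{dy}{\sqrt{2(e^y-1-y)}}\Big\}.
$$

*Moreover, $W>0$ almost surely, and $\mathbb P(W<\varepsilon)>0$ for every $\varepsilon>0$.*

*Proof.* The sequence $W_j(u)$ is a mean-one martingale with $\operatorname{Var}W_{j+1}=2^{-1-\rho}(1+\operatorname{Var}W_j)$, so it converges in $L^2$. The maps $(t,y)\mapsto(e^{\rho h}t,e^{-h}y)$ preserve the intensity, which gives stationarity.

Decomposing at the first generation expresses $W(u)$ as a Poisson sum of weighted independent copies of itself. Campbell's formulas then give the covariance, and also

$$
\log F(w)=\int_0^\infty\!\!\int_0^\infty\big(F(we^{-t-y})-1\big)\,dt\,\mu_*(dy).
$$

The corresponding recursion for $W_j$ preserves the bound $\mathbb E e^{wW_j}\le1/(1-w)$ on $[0,1)$. Hence $\zeta_\rho\ge1$.

Write $F(w)=\sum_kF_kw^k$. Then $\log F(w)=\sum_{k\ge1}k^{-1-\rho}F_kw^k$, which is the cumulant identity. Differentiating gives

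$$
\frac{wF'(w)}{F(w)}=\sum_{k\ge1}k^{-\rho}F_kw^k=\int\big(F(we^{-y})-1\big)\,\mu_*(dy). \tag{4}
$$

Comparing coefficients shows that $F_{2k}\ge(2k)^{-1-\rho}F_k^2$. Iterating from $F_1=1$ gives $\zeta_\rho\le4^{1+\rho}$.

For $\rho=1$, the function $y(u)=\log F(e^u)$ solves $y''=e^y-1$, with $y\sim y'\sim e^u$ as $u\to-\infty$. Thus $(y')^2=2(e^y-1-y)$. By Pringsheim's theorem, $F$ is singular at $\zeta_1$, so $y$ must blow up there. Integrating gives the formula.

The Poisson sum has infinitely many terms and $\mathbb P(W=0)<1$, so $W>0$ almost surely. With positive probability, the first generation avoids a given large square. The points outside that square make an independent contribution with small mean. This proves the last claim. ∎

### 3.2 The leaf count follows a stationary process

By Karamata's theorem, $\hat\mu(q)\sim\Gamma(1+\rho)\mu[0,1/q]$ as $q\downarrow0$. Therefore $\mu_q$, the image of $\mu/\hat\mu(q)$ under $y\mapsto qy$, converges vaguely to $\mu_*$. Also $\Phi(qz)\to0$ and $v(qz)=\hat\mu(2q\operatorname{Re}z)+O(1)$. Vitali's theorem gives

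$$
\kappa(qz)/\kappa(q)\longrightarrow z^{-\rho}\qquad\text{locally uniformly on }\operatorname{Re}z>0. \tag{5}
$$

Let $D_r=\{z:|z-1|\le r\}$. Since $2-2^{-\rho}>1$, we can fix a small $c>0$ such that, for small $q$ and all $z\in D_{4c}$,

$$
2\operatorname{Re}\kappa(qz)-\kappa(2q\operatorname{Re}z)\ge\kappa(q),\qquad v(qz)\le C\kappa(q). \tag{6}
$$

The next lemma is proved in Appendix A.

**Lemma 3.** *For small $q$, the martingale $M_t(qz)$ converges, as $t\to\infty$, to a limit $M(qz)=M_\infty(qz)$ that is analytic in $z\in D_{3c}$. Put $G_t(q)=\sup_{z\in D_{3c}}|M_t(qz)|$. The following hold, with bounds uniform in small $q$ and $t\in[0,\infty]$.*

*(a) $\mathbb E\sup_{z\in D_{3c}}|M(qz)-M_t(qz)|^2\le Ce^{-t\kappa(q)}$.*

*(b) For each $\zeta<\zeta_\rho$, we have $\mathbb E e^{\zeta M_t(q)}\le C$. For some $\delta>0$, we have $\mathbb E e^{\delta G_t(q)}\le C$.*

*(c) As $q\downarrow0$, the process $(M(qe^{-u}))_{u}$ converges in distribution, locally uniformly, to a continuous version of $(W(u))_u$.*

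For large $N$, define $q_N$ by $-\kappa'(q_N)=\log N$. By (5),

$$
-\kappa'(q)\sim\rho\kappa(q)/q,\qquad \sigma^2:=q^2\kappa''(q)\sim\rho(1+\rho)\kappa(q).
$$

Hence $q_N$ is continuous in $N$, and it is regularly varying in $\log N$ with index $-1/(1+\rho)$. With $q=q_N$, put

$$
m_N=\frac{N^{q}e^{\kappa(q)}}{\sqrt{2\pi}\,\sigma}.
$$

**Theorem 1 (limit law).** *Assume $(\mathrm L_\rho)$. Then $\mathbb E K_N\sim m_N$. The difference $K_N/\mathbb E K_N-M(q_N)$ is $o(1+M(q_N))$ almost surely, and it tends to zero in $L^p$ for every $p<\infty$. Consequently,*

$$
\Big(\frac{K_{N^r}}{\mathbb E K_{N^r}}\Big)_{r>0}\xrightarrow{d}\Big(W\Big(\frac{\log r}{1+\rho}\Big)\Big)_{r>0}
$$

*locally uniformly, with convergence of all joint moments. The same statements hold for $L_N$.*

*Proof.* **(i) A tilted measure.** Let $q=q_N$, and define

$$
Z=e^{-\kappa(q)}\sum_kp_k^q\,\delta_{q\log(Np_k)} .
$$

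Then $Q_N/m_N=\sqrt{2\pi}\,\sigma\int f_q\,dZ$, where $f_q(y)=e^{-y}(1-\exp(-e^{y/q}))$. The same formula gives $L_N/m_N$ if $f_q$ is replaced by $f_0(y)=e^{-y}1_{\{y\ge0\}}$.

The Fourier transform of $Z$ is

$$
\hat Z(\xi)=\chi(\xi)M_1(q+iq\xi),\qquad \chi(\xi)=\exp\{\kappa(q+iq\xi)-\kappa(q)-iq\xi\kappa'(q)\}.
$$

Decrease $c$ if necessary. By (5) and Taylor's theorem, for $|\xi|\le c$,

$$
|\chi(\xi)|\le e^{-\sigma^2\xi^2/4},\qquad|\chi(\xi)-e^{-\sigma^2\xi^2/2}|\le C\sigma^2|\xi|^3e^{-\sigma^2\xi^2/4}. \tag{7}
$$

**(ii) The transform is nearly Gaussian.** For fixed $A>c$, we claim that

$$
\Delta_A=\sigma\int_{-A}^A\big|\hat Z(\xi)-M(q)e^{-\sigma^2\xi^2/2}\big|\,d\xi\longrightarrow0
$$

almost surely and in every $L^p$.

Put $q_j=(1-h)^j$ for a small $h>0$, and let $q\in[q_{j+1},q_j]$. Potter's bounds show that $\kappa(q_j)$ grows at least geometrically, and $\sigma^2\asymp\kappa(q_j)$.

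For $|\xi|\le c$ we have $q(1+i\xi)/q_j\in D_{2c}$. Cauchy's estimate gives $|M_1(q+iq\xi)-M_1(q)|\le C|\xi|G_1(q_j)$. By (7), the range $|\xi|\le c$ and the Gaussian term on $|\xi|>c$ together contribute at most

$$
\frac{C\,(G_1(q_j)+G_\infty(q_j))}{\sigma}+C\sup_{z\in D_{3c}}|M(q_jz)-M_1(q_jz)|.
$$

By Lemma 3, this has second moment $O(1/\kappa(q_j))$, which is summable.

For the remaining range, (3) gives

$$
\mathbb E|S_1(z)|^2\le(1+v(z))\exp\max\{2\operatorname{Re}\kappa(z),\ \kappa(2\operatorname{Re}z)\}.
$$

On $I=\{1+i\xi:c\le|\xi|\le A\}$, we have $\operatorname{Re}z^{-\rho}\le(1+c^2)^{-\rho/2}<1$. By (5), there is a $\gamma>0$ such that $\mathbb E|S_1(q_jz)|^2\le e^{(2-\gamma)\kappa(q_j)}$ on a neighborhood of $I$, for large $j$. The mean value inequality for analytic functions gives the same bound, up to a constant, for the supremum over a smaller neighborhood. For small $h$, that neighborhood contains $(q/q_j)I$. Since $\kappa(q)\ge\kappa(q_j)$,

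$$
\mathbb E\sup_{q\in[q_{j+1},q_j]}\ \sup_{c\le|\xi|\le A}\sigma^2|\hat Z(\xi)|^2\le C\kappa(q_j)e^{-\gamma\kappa(q_j)} .
$$

This is also summable, so $\Delta_A\to0$ almost surely and in $L^2$.

The first contribution is bounded in every $L^p$ by Lemma 3(b). For the second, note that $|\hat Z(\xi)|\le M_1(q)$. Hölder's inequality, applied between $L^2$ and $L^{2p}$, shows that $\|\hat Z(\xi)\|_p$ is still exponentially small in $\kappa(q)$. Thus $\Delta_A$ is bounded in every $L^p$, and the claim follows.

**(iii) Smoothing.** Call a continuous integrable function *band-limited* if its Fourier transform has compact support. For such a function $f$, with transform supported in $[-A,A]$, Fourier inversion gives

$$
\sqrt{2\pi}\,\sigma\int f\,dZ=M(q)\Big(\int f+o(1)\Big)+O(\Delta_A),
$$

where the $o(1)$ term is deterministic.

The function $\omega(y)=(\sin y/y)^2+(\sin(y+1)/(y+1))^2$ is band-limited and comparable to $(1+y^2)^{-1}$. For $q\le1/2$ we have $0\le f_q\le e^{-|y|}$, and $f_q\to f_0$ uniformly away from the origin. Given $\varepsilon>0$, we can therefore choose compactly supported continuous functions $g^\pm$, with integrals within $\varepsilon$ of one, such that

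$$
g^--\varepsilon\omega\le f_q\le g^++\varepsilon\omega\qquad\text{for all small }q\ge0 .
$$

Convolving $g^\pm$ with a sufficiently concentrated band-limited Schwartz kernel changes them by at most $\varepsilon\omega$. So $f_q$ lies between two fixed band-limited functions with integrals $1+O(\varepsilon)$. Hence

$$
|Q_N/m_N-M(q)|\le(C\varepsilon+o(1))M(q)+C_\varepsilon\Delta_{A(\varepsilon)},
$$

and the same holds for $L_N$.

**(iv) Conclusion.** Letting $\varepsilon\downarrow0$ gives the almost sure and $L^p$ approximations for $Q_N/m_N$ and $L_N/m_N$. Taking expectations gives $\mathbb E Q_N\sim\mathbb E L_N\sim m_N$. Since $\log m_N$ exceeds a positive power of $\log N$, Lemma 1 transfers these statements to $K_N$. Finally, $q_{N^r}/q_N\to r^{-1/(1+\rho)}$ locally uniformly, so the process limit follows from Lemma 3(b) and (c). ∎

### 3.3 There is no strong law

Theorem 1 compares $K_N$ with a martingale limit whose parameter keeps moving. We now show that this limit keeps forgetting its earlier values.

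**Theorem 2 (law of the triple logarithm).** *Assume $(\mathrm L_\rho)$. Almost surely, every point of $[0,\infty]$ is a limit point of $K_N/\mathbb E K_N$, and*

$$
\limsup_{N\to\infty}\frac{K_N}{\mathbb E K_N\,\log\log\log N}=\frac1{\zeta_\rho}.
$$

*There is no deterministic sequence $c_N$ for which $K_N/c_N$ converges in probability to an almost surely positive and finite limit. The same statements hold for $L_N$.*

*Proof.* We have $\log\log(1/q_N)\sim\log\log\log N$. By Theorem 1 and the continuity of $M$, the almost sure claims follow once we show that

$$
\liminf_{q\downarrow0}M(q)=0,\qquad\limsup_{q\downarrow0}\frac{M(q)}{\log\log(1/q)}=\frac1{\zeta_\rho}.
$$

**(i) Upper bound.** Let $q_j=(1-h)^j$ with $h\le c$, and let $\zeta<\zeta_\rho$. Lemma 3(b) and Borel–Cantelli give

$$
\limsup_j\frac{M(q_j)}{\log j}\le\frac1\zeta,\qquad\limsup_j\frac{G_\infty(q_j)}{\log j}\le\frac1\delta .
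$$

On $[q_{j+1},q_j]$, Cauchy's estimate gives $|M(q)-M(q_j)|\le ChG_\infty(q_j)$. Now let $h\downarrow0$ and $\zeta\uparrow\zeta_\rho$.

**(ii) Distant scales are nearly independent.** Put $\bar q_j=\exp(-j\log^2j)$ and $\tau_j=j^{-5}/\kappa(\bar q_j)$. By Potter's bounds, $(\tau_{j-1}-\tau_j)\kappa(\bar q_j)\ge j$ for large $j$.

Consider the subtree growing from the root path at time $\tau_j$, normalized to have initial frequency one. Let $Y_j$ be its additive martingale with parameter $\bar q_j$, evaluated after time $\tau_{j-1}-\tau_j$. Let $M'_j$ be the limit of that martingale. The variables $Y_j$ use disjoint time intervals and are independent. Lemma 3(a) gives $\mathbb E|M'_j-Y_j|\le Ce^{-j/2}$.

Next, $M(\bar q_j)\ge\omega_jM'_j$, where $\omega_j=e^{-\tau_j\kappa(\bar q_j)}p_*(\tau_j)^{\bar q_j}\le1$ is independent of $M'_j$. We have $\mathbb E\omega_j=e^{-\tau_j\hat\mu(\bar q_j)}=1-O(j^{-5})$. Both martingale limits have mean one, so $\mathbb E|M(\bar q_j)-M'_j|\le2(1-\mathbb E\omega_j)$. Therefore

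$$
\mathbb E|M(\bar q_j)-Y_j|=O(j^{-5}). \tag{8}
$$

The two Borel–Cantelli lemmas now give the following principle. If $I_j$ are intervals with $\sum_j\mathbb P(M(\bar q_j)\in I_j)=\infty$, then almost surely $M(\bar q_j)$ is within $2j^{-2}$ of $I_j$ infinitely often. Taking $I_j=[0,\varepsilon)$ and using Lemmas 2 and 3(c) gives $\liminf M(q)=0$.

**(iii) A doubling inequality.** There are constants $c_0,\ell_0>0$ such that, for small $q$, $\eta\in[\ell_0q,1]$ and $w>0$,

$$
\mathbb P\big(M(q)>2e^{-3\eta}w\big)\ge c_0\,\eta^{\rho+2}\,\mathbb P(M(q)>w)^2. \tag{9}
$$

To see this, let $\tau$ be the time of the first split of the root path with $s_2\ge e^{-\eta/q}$. Its rate is $\mu[0,\eta/q]$. For large $\ell_0$, Potter's bounds show that this rate is at least a constant times $\eta^{\rho+1}\kappa(q)$. So $\tau\le\eta/\kappa(q)$ with probability at least a constant times $\eta^{\rho+2}$.

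The splits with smaller $s_2$ are independent of $\tau$. The product of their factors $s_1$ over $[0,1]$ is at least $p_*(1)$. For large $\ell_0$, this product exceeds $e^{-\ell_0}\ge e^{-\eta/q}$ with probability at least $1/2$.

When both events occur, each of the two paths leaving the split at $\tau$ has weight $e^{-\tau\kappa(q)}p^q\ge e^{-3\eta}$, where $p$ is its frequency. Their subtrees are independent copies of the whole tree. This proves (9).

**(iv) Lower bound.** Fix $\varepsilon\in(0,1)$, and apply (9) successively with $\eta_i=\varepsilon2^{-i}$, for $i=1,\dots,l$. If $2^l\le\varepsilon/(\ell_0q)$, this gives

$$
2^{-l}\log\mathbb P\big(M(q)>e^{-3\varepsilon}2^lw\big)\ge\log\mathbb P(M(q)>w)-C_\varepsilon,
$$

where $C_\varepsilon=\sum_{i\ge1}2^{-i}|\log(c_0\eta_i^{\rho+2})|<\infty$.

By the definition of $\zeta_\rho$, there is a $w\ge C_\varepsilon/\varepsilon$ with $\mathbb P(W>w)>e^{-(\zeta_\rho+\varepsilon)w}$. By Lemma 3(c), the same inequality holds for $M(q)$ when $q$ is small. For such $q$, and $l$ as above,

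$$
\mathbb P\big(M(q)>e^{-3\varepsilon}2^lw\big)\ge1/J_l,\qquad J_l=\big\lceil\exp\{(\zeta_\rho+2\varepsilon)2^lw\}\big\rceil .
$$

For $J_{l-1}<j\le J_l$, take $I_j=(e^{-3\varepsilon}2^lw,\infty)$. For large $l$, the bound applies to $\bar q_j$, and each block of indices contributes at least $1/2$ to the sum in (ii). Hence

$$
\limsup_j\frac{M(\bar q_j)}{\log j}\ge\frac{e^{-3\varepsilon}}{\zeta_\rho+2\varepsilon}.
$$

Since $\log\log(1/\bar q_j)\sim\log j$, letting $\varepsilon\downarrow0$ proves the lower bound.

**(v) No normalization works.** Suppose that $K_N/c_N$ converges in probability to a positive finite limit. Choose $N_j$ with $q_{N_j}=\bar q_j$. Pass to a subsequence along which the convergence is almost sure and $c_{N_j}/\mathbb E K_{N_j}$ converges in $[0,\infty]$. By Theorem 1 and (8), a further subsequence of $Y_j$ converges almost surely. Its limit is constant by independence. But the limit has the law of $W$, which is a contradiction. ∎

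### 3.4 The beta and Dirichlet diffusion trees

**Corollary 1.** *Statements (1) and (2) hold for the beta diffusion tree. They also hold, with $a=\alpha$ and $b=0$, for the Dirichlet diffusion tree with constant divergence rate $\alpha$. In both models, for each $r>0$,*

$$
\operatorname{Cov}\Big(\frac{K_N}{\mathbb E K_N},\frac{K_{N^r}}{\mathbb E K_{N^r}}\Big)\longrightarrow\frac1{1+\sqrt r+1/\sqrt r}.
$$

*In particular, $\operatorname{Var}K_N\sim(\mathbb E K_N)^2/3$.*

*Proof.* For the two models, respectively,

$$
\kappa(z)=aB(z,\theta_r)-\lambda_s\theta_s\big(\psi(\theta_s+z)-\psi(\theta_s)\big),\qquad\kappa(z)=\alpha\big(\psi(1)-\psi(z)\big).
$$

Both have the Laurent expansion $a/z+b+O(z)$. Hence $q_N\sim\sqrt{a/\log N}$ and $\sigma^2\sim2\sqrt{a\log N}$, while $q_N\log N+\kappa(q_N)=2\sqrt{a\log N}+b+o(1)$. Apply Theorems 1 and 2 and Lemma 2 with $\rho=1$. ∎

The stop parameters $\lambda_s$ and $\theta_s$ appear nowhere in the conclusion, not even in the constant factor of the mean.

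## 4 The power law case

We now assume $(\mathrm P_\beta)$. Put $X_k(t)=-\log p_k(t)$, and let $u_t$ be the mean measure of these points. Define

$$
g(y)=1-\exp(-e^y),\qquad V_t(x)=u_t[0,x],\qquad U_t(x)=\int g(x-y)\,u_t(dy).
$$

Thus $\mathbb E L_N=V_1(\log N)$ and $\mathbb E Q_N=U_1(\log N)$. The next lemma is proved in Appendix B.

**Lemma 4.** *Assume $(\mathrm P_\beta)$, and let $t>0$. As $x\to\infty$:*

*(a) $V_t(x+h)/V_t(x)\to e^{\beta h}$ for all $h$. Also $U_t\sim\Gamma(1-\beta)V_t$ and $U_t'\sim\beta U_t$.*

*(b) If $\hat\mu(\beta)<\infty$, then $\liminf V_1(x)/V_{1/2}(x)<\infty$.*

*(c) If $\hat\mu(\beta)<\infty$ and $e^{-\beta x}\mu[0,x]$ is regularly varying in $x$, then $V_t(x)\sim te^{t\kappa(\beta)}\mu[0,x]$.*

**Theorem 3 (criterion for the strong law).** *Assume $(\mathrm P_\beta)$. Then $\mathbb E K_N\sim\Gamma(1-\beta)\mathbb E L_N$ is regularly varying with index $\beta$. The following hold for $K_N$, and also for $L_N$.*

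*(a) If $\int s_2^\beta\,d\nu=\infty$, then $K_N/\mathbb E K_N\to1$ almost surely.*

*(b) Suppose that $\int s_2^\beta\,d\nu<\infty$, and that $s_1^\beta+s_2^\beta\ne1$ on a set of positive $\nu$-measure. Then $K_N/\mathbb E K_N$ does not tend to one, even in probability.*

*(c) If $\int s_2^\beta\,d\nu<\infty$ and $e^{-\beta x}\mu[0,x]$ is regularly varying in $x$, then $K_N/\mathbb E K_N\to\int_0^1M_t(\beta)\,dt$ almost surely.*

The second condition in (b) is automatic when $s_1+s_2=1$. Case (a) contains every pure power law $\mu[0,\log N]\sim CN^\beta$. In particular, it covers Aldous's beta-splitting trees with parameter in $(-2,-1)$.

*Proof.* The statement about the means follows from Lemmas 1 and 4(a). We study $Q_N$, with $x=\log N$.

**(i) A representation.** Fix $q\in(\beta,1)$ and $\beta'$ with $q/2<\beta'<\beta$. Let $n_t(y)=\#\{k:X_k(t)\le y\}$. Its jumps in $t$ are $\pm1$.

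Each upward jump creates a path with $X\le y$. So the expected number of upward jumps by time one is at most $e^{qy}\hat\mu(q)\int_0^1e^{t\kappa(q)}dt$. The number of downward jumps exceeds the number of upward jumps by at most one.

Let $\Xi_t(y)$ be the compensated sum of these jumps. Its expected total variation on $[0,1]$ is at most $Ce^{qy}$. By Doob's inequality,

$$
\mathbb E\sup_{t\le1}|\Xi_t(y)|\le Ce^{qy/2}. \tag{10}
$$

The process $\sum_kU_{1-t}(x-X_k(t))$ is a martingale running from $U_1(x)$ to $Q_N$. It has finite variation, because $U_t(x)$, $U_t'(x)$ and $|\partial_tU_t(x)|$ are at most $Ce^x$ for $t\le1$. The last of these bounds follows from the backward equation

$$
\partial_tU_t(x)=\int\big[U_t(x+\log s_1)+U_t(x+\log s_2)-U_t(x)\big]\,d\nu .
$$

The martingale therefore equals its initial value plus the compensated sum of its jumps. Substituting $U_t(x-X)=\int_X^\infty U_t'(x-y)\,dy$ gives

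$$
\frac{Q_N}{\mathbb E Q_N}=1+\int_0^\infty\!dy\int_0^1k_x(t,y)\,d\Xi_t(y),\qquad k_x(t,y)=\frac{U'_{1-t}(x-y)}{U_1(x)}. \tag{11}
$$

Fubini's theorem applies because $q<1$.

**(ii) Domination.** For $h\ge0$ we have $g'(y-h)\ge e^{-h}g'(y)$. Keeping only the subtree of the root path at time $r$ gives $U'_{t+r}\ge e^{-r\Phi(1)}U'_t$. The same argument applies to $U_t$.

Thus $e^{-t\Phi(1)}k_x(t,y)$ is non-increasing in $t$. The supremum and the total variation of $k_x(\cdot,y)$ are then both at most $Ck_x(0,y)$.

For large $x$ and all $y\ge0$, we have $k_x(0,y)\le U_1(x-y)/U_1(x)\le Ce^{-\beta'y}$. Here we used $g'\le g$, Potter's bounds, and $U_1(x)\le Ce^x$. After integration by parts, the inner integral in (11) is bounded by $Ce^{-\beta'y}\sup_t|\Xi_t(y)|$. By (10), this is almost surely integrable in $y$.

Put $r_x(t)=U_{1-t}(x)/U_1(x)$. Suppose that $r_x(t)\to r(t)$ on $(0,1)$, either as $x\to\infty$ or along a sequence. By Lemma 4(a), $k_x(t,y)\to\beta e^{-\beta y}r(t)$. Dominated convergence, first in $t$ and then in $y$, gives

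$$
\frac{Q_N}{\mathbb E Q_N}\longrightarrow1+\int_0^\infty\beta e^{-\beta y}\int_0^1r(t)\,d\Xi_t(y)\,dy\qquad\text{almost surely.} \tag{12}
$$

**(iii) The three cases.** In case (a), Fatou's lemma gives

$$
\liminf_{x\to\infty}\frac1{r_x(t)}=\liminf_{x\to\infty}\int\frac{U_{1-t}(x-y)}{U_{1-t}(x)}\,u_t(dy)\ge\int e^{-\beta y}u_t(dy)=\infty .
$$

Hence $r=0$, and the limit is one.

Suppose now that $\hat\mu(\beta)<\infty$. We have $\int\beta e^{-\beta y}n_t(y)\,dy=S_t(\beta)$, and the corresponding jumps are absolutely summable in mean. So the limit in (12) equals

$$
1+\int_0^1r(t)e^{t\kappa(\beta)}\,dM_t(\beta).
$$

By (3), its variance is $v(\beta)\int_0^1r(t)^2e^{t\kappa(2\beta)}dt$.

In case (b), we have $v(\beta)>0$. The functions $e^{-t\Phi(1)}r_x(t)$ are bounded and non-increasing. Lemma 4(b) and Helly's theorem therefore give a sequence along which $r_x\to r$, with $r>0$ on $(0,1/2]$. Along this sequence, the limit is not constant.

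In case (c), Lemma 4(c) gives $r(t)=(1-t)e^{-t\kappa(\beta)}$. Integration by parts identifies the limit as $\int_0^1M_t(\beta)\,dt$.

Lemma 1 transfers all three conclusions to $K_N$. For $L_N$, use $Q_N=\int_0^\infty e^{-w}L_{N/w}\,dw$. In cases (a) and (c), Karamata's Tauberian theorem and the monotone density theorem apply pathwise and give $Q_N\sim\Gamma(1-\beta)L_N$. In case (b), suppose that $L_N/\mathbb E L_N\to1$ in probability. The convergence then holds in $L^1$, and the same identity forces $Q_N/\mathbb E Q_N\to1$, which we have excluded. ∎

## 5 Application: Predicting unseen features

A common use of a non-parametric prior is to predict how many components a larger sample will contain. For arbitrary species populations, the minimax range of extrapolation is of order $N\log N$ (Orlitsky, Suresh and Wu, 2016). Under the classical priors of Section 1, the strong law makes the range unlimited. Diffusion trees lie between these extremes.

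Let $\mathcal T_N$ be the tree structure of the first $N$ objects, including the node times and the objects on each branch.

**Theorem 4 (prediction horizon).** *Consider the beta diffusion tree, or the Dirichlet diffusion tree with constant divergence rate, with fixed parameters. Let $N\to\infty$ and $N'=N'(N)\ge N$.*

*(a) If $\log N'/(\log N)^2\to0$, then $K_{N'}/\mathbb E[K_{N'}\mid\mathcal T_N]\to1$ in probability.*

*(b) If $\log N'/(\log N)^2\to\infty$, then for every bounded Lipschitz function $f$,*

$$
\mathbb E\big[f(K_{N'}/\mathbb E K_{N'})\mid\mathcal T_N\big]\longrightarrow\mathbb E f(W)\qquad\text{in }L^1.
$$

*In this case, no function $\hat K$ of $\mathcal T_N$ satisfies $K_{N'}/\hat K\to1$ in probability.*

*Proof.* Put $q=q_{N'}\sim\sqrt{a/\log N'}$. Let $\tau=A/\kappa(q)$, where $A$ is a large constant. By Theorem 1 and Lemma 3(a),

$$
\limsup_N\ \mathbb E\big|K_{N'}/\mathbb E K_{N'}-M_\tau(q)\big|\le Ce^{-A/2}. \tag{13}
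$$

**(i) Below the horizon.** Here $q\log N\to\infty$. Let $\hat p_k$ be the fraction of the first $N$ objects that are on path $k$ at time $\tau$. Then $\hat M=e^{-A}\sum_k\hat p_k^{\,q}$ is a function of $\mathcal T_N$.

Write $p=p_k(\tau)$. If $p\ge N^{-1/2}$, the inequality $|y^q-1|\le|y-1|$ and the binomial variance give

$$
\mathbb E\big[\,|\hat p_k^{\,q}-p^q|\ \big|\ \mathcal T\big]\le p^qN^{-1/4}.
$$

If $p<N^{-1/2}$, Jensen's inequality bounds the same quantity by $2p^q\le2N^{-q/4}p^{q/2}$. Since $\tau\kappa(q/2)\to2A$,

$$
\mathbb E|\hat M-M_\tau(q)|\le N^{-1/4}+2N^{-q/4}e^{\tau\kappa(q/2)-A}\longrightarrow0.
$$

Combine this with (13) and let $A\to\infty$. The $L^1$ distance from $K_{N'}/\mathbb E K_{N'}$ to the functions of $\mathcal T_N$ tends to zero. The conditional expectation is within twice that distance. Since $W>0$ almost surely, (a) follows.

**(ii) Beyond the horizon.** In both models, the rate at which some one of $N$ particles on the root path stops, replicates or leaves that path is $O(\log N)$. The probability that this happens before time $\tau$ is $O(A\log N/\sqrt{\log N'})$, which tends to zero.

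Let $\mathcal T_N'$ be the tree obtained by holding all $N$ objects on the root path until time $\tau$, and using the same splits and choices afterward. Then $\mathcal T_N'$ is independent of $M_\tau(q)$, and $\mathbb P(\mathcal T'_N\ne\mathcal T_N)\to0$. By (13), uniformly over events $E\in\sigma(\mathcal T_N)$,

$$
\big|\mathbb E[f(K_{N'}/\mathbb E K_{N'});E]-\mathbb E f(W)\,\mathbb P(E)\big|\le Ce^{-A/2}+o(1).
$$

Letting $A\to\infty$ gives the stated convergence. A consistent predictor $\hat K$ would make $f(K_{N'}/\mathbb E K_{N'})$ asymptotically a function of $\mathcal T_N$. This would force $f(W)$ to be constant for every $f$, which is false. ∎

Part (a) uses the node times. Part (b) also applies to any coarser observation, such as the binary feature matrix.

## 6 Conclusion and future work

The beta and Dirichlet diffusion trees share one growth law and one limiting process. Their leaf counts fluctuate by a constant factor forever, and the first $N$ objects determine these fluctuations only up to $\log N'$ of order $(\log N)^2$. Among binary trees, this failure of the strong law occurs throughout the class $(\mathrm L_\rho)$. It disappears under a pure power law with index in $(0,1)$.

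Several cases remain open. We have not treated splits into infinitely many paths, as in the Pitman–Yor diffusion tree. We have also not treated rates $\mu[0,x]$ that are slowly varying in $x$, or that lie between our two hypotheses. Finally, Theorem 4 leaves out the boundary $\log N'\asymp(\log N)^2$, where we expect partial prediction to be possible.

## Appendix A. Proof of Lemma 3

**Part (a).** By (3) and (6), for $z\in D_{4c}$,

$$
\mathbb E\big[\langle M(qz)\rangle_\infty-\langle M(qz)\rangle_t\big]\le Ce^{-t\kappa(q)} .
$$

For an analytic function, Cauchy's formula bounds the supremum on $D_{3c}$ by four times the mean modulus on $\partial D_{4c}$. Together with Doob's inequality, this gives almost sure uniform convergence, analyticity of the limit, and the bound in (a).

**Part (b), real parameters.** Let $0<\zeta<\zeta_\rho$. Choose $\varepsilon>0$ with $\zeta+\varepsilon\zeta^2<\zeta_\rho$, and put $H(w)=F(w+\varepsilon w^2)$ on $[0,\zeta]$. This function has non-negative Taylor coefficients $H_k$, with $H_0=H_1=1$, and $H(w)\ge e^w$. We show that, for small $q$,

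$$
P_t=\prod_kH\big(\zeta e^{-t\kappa(q)}p_k(t)^q\big)
$$

is a non-negative local supermartingale. Since $P_t\ge e^{\zeta M_t(q)}$, it will follow that $\mathbb E e^{\zeta M_t(q)}\le H(\zeta)$. Fatou's lemma then covers $t=\infty$.

A path whose argument is $w$ contributes the relative drift

$$
d(w)=-\kappa(q)\frac{wH'(w)}{H(w)}+\int\Big(\frac{H(ws_1^q)}{H(w)}\,H(ws_2^q)-1\Big)\,d\nu .
$$

For $y_1\le1\le y_2$, we have $y_1y_2-1\le(y_1-1)+(y_2-1)$. Also $H(ws_1^q)-H(w)\le-w(1-s_1^q)$, because $H'\ge1$. Therefore

$$
d(w)\le\hat\mu(q)\Big[\int\big(H(we^{-y})-1\big)\mu_q(dy)-\frac{wH'(w)}{H(w)}\Big]+\Phi(q)\,\frac{w(H'(w)-1)}{H(w)} .
$$

The last term is at most $C\Phi(q)w^2$.

The integral equals $\sum_{k\ge1}H_kw^k\hat\mu(kq)/\hat\mu(q)$. Its linear term is exactly $w$. For $k\ge2$, the ratios are at most one and tend to $k^{-\rho}$. Replacing $\mu_q$ by $\mu_*$ therefore changes the integral by $o(1)w^2$, uniformly on $[0,\zeta]$.

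Put $\tilde w=w+\varepsilon w^2$. We have $H(we^{-y})\le F(\tilde we^{-y})$ and $F'/F\ge1$. Hence (4) gives

$$
\int\big(H(we^{-y})-1\big)\mu_*(dy)\le\frac{\tilde wF'(\tilde w)}{F(\tilde w)}\le\frac{wH'(w)}{H(w)}-\varepsilon w^2 .
$$

Thus $d(w)\le\hat\mu(q)w^2(-\varepsilon+o(1))\le0$, as required.

**Part (b), complex parameters.** Let $z\in D_{4c}$. By (3) and (6),

$$
\langle M(qz)\rangle_\infty\le C\int_0^\infty\kappa(q)e^{-t\kappa(q)}M_t(2q\operatorname{Re}z)\,dt .
$$

By Jensen's inequality and the real case, this has a uniformly bounded exponential moment of some order.

Let $Y$ be the real or imaginary part of $M_\cdot(qz)-1$. Its jumps are bounded by three, so $\exp(\delta Y_t-\delta^2\langle Y\rangle_t)$ is a supermartingale for $|\delta|\le1/3$. The Cauchy–Schwarz inequality gives

$$
\mathbb E e^{\delta Y_t/2}\le\big(\mathbb E e^{\delta^2\langle Y\rangle_\infty}\big)^{1/2}.
$$

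Hence $|M_t(qz)|$ has a uniformly bounded exponential moment of some order. Cauchy's formula and Jensen's inequality pass this bound to $G_t(q)$.

**Part (c).** Let $T_k$ be the birth time of path $k$, and let $e^{-X_k}$ be its frequency at birth. Give it the weight $e^{-T_k\kappa(q)-qX_k}$. The first-generation weights have expected sum $\hat\mu(q)/(\kappa(q)+\Phi(q))=1$.

By Fatou's lemma, $M(q)$ is at least the weighted sum of the martingale limits of the first-generation subtrees. The two sides have equal means, so they are equal. Iterating this identity, the sum $M^{[j]}(q)$ of the weights in generation $j$ satisfies

$$
\mathbb E|M(q)-M^{[j]}(q)|^2=\operatorname{Var}M(q)\,\Big(\frac{\hat\mu(2q)}{2\kappa(q)+\Phi(2q)}\Big)^j\le C2^{-j}
$$

for small $q$.

In the first generation, the points $(\kappa(q)T_k,qX_k)$ come from a Poisson process whose intensity converges to $dt\,\mu_*(dy)$. Their second coordinates are shifted by $-q\log p_*(T_k-)$, which tends to zero uniformly for $T_k\le1$. They therefore converge in distribution to the first generation of the process in Section 3.1.

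Displacements are non-negative, so points in $[0,A]^2$ descend from points in $[0,A]^2$. By independence, the convergence extends to each fixed generation.

By (5), the weights for the parameter $qe^{-u}$ converge to those defining $W_j(u)$, uniformly on such squares. Both total sums have mean exactly one. Fatou's lemma then shows that the expected contribution from outside a large square is uniformly small.

Hence $M^{[j]}(qe^{-u})$ converges to $W_j(u)$ in finite-dimensional distributions. Letting $j\to\infty$ gives the same for $M(qe^{-u})$ and $W(u)$. Tightness follows from part (a) and Cauchy's estimate for the derivative. ∎

## Appendix B. Proof of Lemma 4

**Part (a).** Let $\Lambda$ be the image of $\nu$ under $-\log s_1$. Put $m(x)=\int_{[0,x]}y\,(\mu+\Lambda)(dy)$, with $m=0$ on the negative half-line. By $(\mathrm P_\beta)$, we have $m(x)\sim x\mu[0,x]$.

The Laplace transform of $u_t$ is $e^{t\kappa}$. Differentiating it gives

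$$
J(x):=\int_{[0,x]}y\,u_t(dy)=t\int_{[0,x]}m(x-y)\,u_t(dy). \tag{14}
$$

For $h<0$ and $\varepsilon>0$, there is a $C$ such that $|m(y+h)-e^{\beta h}m(y)|\le\varepsilon m(y)+C$ for all $y\ge0$. Hence

$$
|J(x+h)-e^{\beta h}J(x)|\le\varepsilon J(x)+CtV_t(x).
$$

Since $u_t$ has infinite mass, $V_t=o(J)$. Thus $J(x+h)/J(x)\to e^{\beta h}$, and this extends to all $h$. Next,

$$
\frac{J(x)}x\le V_t(x)\le V_t(1)+J((1-\varepsilon)x)+\frac{J(x)}{(1-\varepsilon)x}.
$$

The ratio $J((1-\varepsilon)x)/J(x)$ decays exponentially, so $V_t(x)\sim J(x)/x$. This proves the ratio limit for $V_t$.

We have $U_t(x)=\int g'(y)V_t(x-y)\,dy$ and $\int g'(y)e^{-\beta y}dy=\Gamma(1-\beta)$. Dominated convergence and Potter's bounds give $U_t\sim\Gamma(1-\beta)V_t$. Finally, $U_t(\log N)$ is concave in $N$, so the monotone density theorem gives $U'_t\sim\beta U_t$.

**Part (b).** Let $\pi_t(dy)=e^{-t\kappa(\beta)-\beta y}u_t(dy)$. These are probability measures with $\pi_1=\pi_{1/2}*\pi_{1/2}$. By part (a), they have no positive exponential moments. Integration by parts and part (a) give

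$$
\pi_t(x,\infty)\sim\beta e^{-t\kappa(\beta)}\int_x^\infty e^{-\beta y}V_t(y)\,dy .
$$

If $V_1/V_{1/2}\to\infty$, then $\pi_1(x,\infty)/\pi_{1/2}(x,\infty)\to\infty$. This contradicts Theorem 1 of Foss and Korshunov (2007). That theorem states that every distribution $\pi$ on $[0,\infty)$ without positive exponential moments satisfies

$$
\liminf_{x\to\infty}\frac{(\pi*\pi)(x,\infty)}{\pi(x,\infty)}=2 .
$$

**Part (c).** Put $\ell(x)=e^{-\beta x}\mu[0,x]$, which is integrable. Put also $f(x)=e^{-\beta x}V_t(x)$ and $\tilde m(x)=e^{-\beta x}m(x)\sim x\ell(x)$. By (14),

$$
xf(x)\sim t\int_{[0,x]}\tilde m(x-y)\,e^{-\beta y}u_t(dy).
$$

By regular variation and dominated convergence, the range $y\le x/2$ contributes $(1+o(1))\,te^{t\kappa(\beta)}x\ell(x)$.

The measure $e^{-\beta y}u_t(dy)$ gives mass at most $e^\beta f(y)$ to $(y-1,y]$. Also $\int_0^xy\ell(y)\,dy=o(x)$. So the range $y>x/2$ contributes at most $o(x)\sup_{[x/2,x]}f$. It follows that

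$$
\frac{f(x)}{\ell(x)}=te^{t\kappa(\beta)}+o(1)+o(1)\sup_{y\in[x/2,x]}\frac{f(y)}{\ell(y)} .
$$

Taking running suprema shows that $f/\ell$ is bounded for large $x$. The same display then gives its limit. ∎

## References

Aldous, D. (1996). Probability distributions on cladograms. In *Random Discrete Structures*, Springer.

Aldous, D. and Janson, S. (2023). The critical beta-splitting random tree II: Overview and open problems. arXiv:2303.02529.

Bertoin, J. (2004). On small masses in self-similar fragmentations. *Stochastic Process. Appl.* 109, 13–22.

Bertoin, J. (2006). *Random Fragmentation and Coagulation Processes*. Cambridge University Press.

Bertoin, J. (2008). Asymptotic regimes for the occupancy scheme of multiplicative cascades. *Stochastic Process. Appl.* 118.

Bertoin, J. and Mallein, B. (2019). Infinitely ramified point measures and branching Lévy processes. *Ann. Probab.* 47.

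Bertoin, J. and Rouault, A. (2005). Discretization methods for homogeneous fragmentations. *J. London Math. Soc.* 72.

Biggins, J. D. (1992). Uniform convergence of martingales in the branching random walk. *Ann. Probab.* 20.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Boucheron, S., Lugosi, G. and Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures Algorithms* 16.

Buraczewski, D., Dovgay, B. and Iksanov, A. (2020). On intermediate levels of nested occupancy scheme in random environment generated by stick-breaking I. *Electron. J. Probab.* 25.

Chorbadzhiyska, Y. R., Minchev, M. and Savov, M. (2026). Asymptotics for beta-splitting trees via homogeneous fragmentations and meromorphic potential theory. arXiv:2608.18320.

Durrett, R. and Liggett, T. M. (1983). Fixed points of the smoothing transformation. *Z. Wahrsch. Verw. Gebiete* 64.

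Foss, S. and Korshunov, D. (2007). Lower limits and equivalences for convolution tails. *Ann. Probab.* 35.

Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: General asymptotics and power laws. *Probab. Surv.* 4.

Griffiths, T. L. and Ghahramani, Z. (2011). The Indian buffet process: An introduction and review. *J. Mach. Learn. Res.* 12.

Haas, B. (2004). Regularity of formation of dust in self-similar fragmentations. *Ann. Inst. H. Poincaré Probab. Statist.* 40, 411–438.

Heaukulani, C., Knowles, D. A. and Ghahramani, Z. (2014). Beta diffusion trees and hierarchical feature allocations. arXiv:1408.3378.

Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* 17.

Lifschitz, V. and Pittel, B. (1981). The number of increasing subsequences of the random permutation. *J. Combin. Theory Ser. A* 31.

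Ma, H. (2026). Extremal separation times and clade-count dynamics in fragmentation trees: A freezing transition. arXiv:2609.14325.

Neal, R. M. (2003). Density modeling and clustering using Dirichlet diffusion trees. In *Bayesian Statistics 7*.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* 113.

Pitman, J. (2006). *Combinatorial Stochastic Processes*. Springer.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36.
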